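\documentclass[a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\N{\mathbb N}\def\Z{\mathbb Z}\def\Q{\mathbb Q}
\def\bk{\mathbf k}\def\bv{\mathbf v}\def\bz{\mathbf z}\def\bn{\mathbf n}

\begin{document}
\title{Undecidable spiking in ChR2-controlled neuron models\\ with many ion channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single conductance-based neuron, initially at rest, driven by light of bounded intensity through the 3-states or the 4-states model of Channelrhodopsin. We construct a finite family of ion channels for which no algorithm can decide, from the rational maximal conductances, whether some light signal triggers a spike. The currents have the Hodgkin-Huxley form $\bar g\,m^ph^q(E-V)$, with $p+q\le4$ and monotone rational rate functions. When a spike is possible, neither the minimal time nor the number of switchings needed by a bang-bang control is bounded by a computable function of the conductances. The family is very large and is designed for this purpose. The proof encodes Diophantine equations in a Jacobi expansion of the voltage history.
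\end{abstract}

\section*{Introduction}

This paper concerns the limits of the theory of minimal time spiking under light stimulation. Time optimal electrical stimuli are known explicitly for phase models (\cite{NM}), and the least energy that triggers a spike has been studied recently (\cite{TS}). For Optogenetics, the problem was posed by Renault, Thieullen and Tr\'elat (\cite{RTT}). They couple a general conductance-based neuron to the 3-states or 4-states model of Channelrhodopsin (ChR2, see \cite{Nik}) and look for the light signal that brings the potential from rest to a spike level as fast as possible. They study singular extremals for planar neurons with the 3-states model. They treat the 4-states model and the complete Hodgkin-Huxley model (\cite{HH}) numerically, and the controls they report are bang-bang with at most three switchings.

One would like to extend this analysis to the whole class of conductance-based models, by a criterion for the existence of a spike, an estimate of the minimal time, or a bound on the number of switchings. We show that none of the three exists in computable form. This holds for both ChR2 models, whatever their positive constants, and for a fixed list of channels in which only the maximal conductances vary. To each Diophantine equation with a bounded degree and number of unknowns we attach a choice of conductances. If the equation has no solution, every light signal leaves the potential below $60$\,mV. If it has one, some light signal raises the potential to $90$\,mV. The list is very long and its rate functions are artificial, so the result says nothing about the particular neurons simulated in \cite{RTT}.

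Reachability is known to be undecidable for polynomial differential equations (\cite{GCB}), even on spheres (\cite{CMP}), and for recurrent neural networks (\cite{SS}). Linear control systems are studied from this point of view in \cite{DP}. The closest neural result we know is \cite{MJS}, where circuits become universal by means of freely chosen feedback functions. These universality results simulate a machine along one trajectory, and they do not cover our problem. In a single neuron the gates interact only through the potential, and the form of the currents is prescribed. Moreover, the initial state is a stable equilibrium, and a negative answer has to hold for all measurable light signals, which can disturb any simulation.

We therefore let the light propose a solution and let the channels check it. The unknown integers are read from the degrees of the Jacobi polynomials present in a small deviation of the voltage from a reference curve. The idea of reducing Hilbert's tenth problem to a polynomial inequality between integrals, with a penalty term, comes from the work of Hatami and Norine on graph densities (\cite{HN}). Versions based on power sums appear in \cite{BRW} and \cite{DS}. Reading a history through a bank of filters followed by a polynomial is classical (\cite{BC}). The main work here is to obtain the inequality from integrals that voltage-gated channels can compute, and to turn an arbitrarily small violation of it into a full spike.

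Section \ref{S1} defines the neurons and gives the arithmetic encoding. Section \ref{S2} states the main theorem and reduces the controlled model to a convenient form. Section \ref{S3} contains the construction and the proof. The two ChR2 models are treated separately in Appendix \ref{AppA}.

\section{Preliminaries}\label{S1}

\subsection{Models of Hodgkin-Huxley type}

Potentials are measured in mV from rest. We use the values of \cite{RTT} for the reversal potentials and the spike level:
\[
E_K=-12,\qquad V_{ChR2}=60,\qquad V_s=90,\qquad E_{Na}=115 .
\]

\begin{definition}
A gate is a variable governed by $\dot m=\alpha(V)(1-m)-\beta(V)m$, where $\alpha,\beta\in\Q(V)$ have no real pole, $\alpha+\beta>0$ on $\R$, and $\alpha,\beta>0$ on $(E_K,E_{Na})$. It is an activation gate if $\alpha'>0>\beta'$ on this interval, and an inactivation gate if $\alpha'<0<\beta'$. A channel consists of an activation gate $m$, an inactivation gate $h$, integers $p,q\ge0$ with $p+q\le4$, and a reversal potential $E\in\{E_K,E_{Na}\}$.
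\end{definition}

A finite family of channels and a vector $\bar g$ of positive maximal conductances define the neuron
\begin{equation}\label{neuron}
C_m\dot V=\sum_i\bar g_i\,m_i^{p_i}h_i^{q_i}(E_i-V)+g_{ChR2}\,f(t)\,(V_{ChR2}-V).
\end{equation}
Here $C_m>0$ is rational, $g_{ChR2}>0$, and $f(t)\in[0,1]$ is the relative conductance of ChR2. The potential stays in $[E_K,E_{Na}]$ and the gates stay in $[0,1]$.

\subsection{Diophantine equations and Jacobi expansions}

Let $\mathcal P_N$ be the set of polynomials with integer coefficients, in $N$ variables and of degree at most $N$. For $D\in\mathcal P_N$ put
\[
L=L(D)=1+\min\{\|\bn\|_\infty:\ \bn\in\Z^N,\ D(\bn)=0\},
\]
with $L=\infty$ if there is no zero. We use the Davis-Putnam-Robinson-Matiyasevich theorem (\cite{Mat}) in the following form. For some $N$ there is a computable sequence $(D_a)_{a\in\N}$ in $\mathcal P_N$ such that $\{a:L(D_a)<\infty\}$ is not recursive.

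\begin{notation}
The integer $N$ is fixed. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ do not depend on $D$, on the control, or on the parameters $\varepsilon,\eta$ of Section \ref{S2}.
\end{notation}

Set $k=4N$ and $r=2k+2N\,k!+2$. An integer $A\ge12$ and a number $\theta\in(0,1/2)$ will be fixed in Section \ref{S3}. For $x\in(0,1)$ write
\[
\hat x=x(1-x),\qquad \omega_j(x)=\hat x^{A+j}\Big(\frac{1-x}{x}\Big)^{\theta},\qquad Q_j(y)=\int_0^1\omega_j\,(y^{(j)})^2\,dx .
\]
Let $\mathcal Y$ be the space of $y\in C^{r-1}(0,1)$ such that $\hat x^3y^{(j)}$ is bounded for all $j<r$. We put $\|y\|^2=\sum_{j<r}Q_j(y)$ and $Q=(Q_0,\dots,Q_{r-2})$. Let $P_n$ be the orthonormal Jacobi polynomials for the weight $\omega_0$, and let
\[
\lambda_n=n(n+2A+1),\qquad \pi_j(t)=\prod_{i<j}(t-\lambda_i).
\]

\begin{lemma}\label{Jacobi}
If $y\in\mathcal Y$ has coefficients $y_n=\int_0^1\omega_0\,yP_n$, then $Q_j(y)=\sum_ny_n^2\,\pi_j(\lambda_n)$ for $j<r$.
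\end{lemma}

\begin{proof}
The polynomials $P_n^{(j)}$, $n\ge j$, form a complete orthogonal system for $\omega_j$, and they satisfy $(\omega_{j+1}P_n^{(j+1)})'=-(\lambda_n-\lambda_j)\omega_jP_n^{(j)}$ (see \cite[Chapters III and IV]{Sz}). Integrating by parts, with vanishing boundary terms, gives $\int\omega_jy^{(j)}P_n^{(j)}=y_n\pi_j(\lambda_n)$. In particular $Q_j(P_n)=\pi_j(\lambda_n)$. The claim is now Parseval's identity.
\end{proof}

\begin{lemma}\label{Dioph}
From $D\in\mathcal P_N$ one can compute a homogeneous polynomial $R$ of degree $k$, with rational coefficients bounded by $1$, such that
\begin{itemize}
\item[a)] $R(Q(y))\ge-C\|y\|^{2k}/L$ for all $y\in\mathcal Y$;
\item[b)] if $L<\infty$, then $R(Q(y))<0$ for some polynomial $y$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\in\R^k$ let $\bn(t)\in\R^N$ have components $\frac12(t_{4j-3}-t_{4j-2}-t_{4j-1}+t_{4j})$. The $\lambda_n$ are even, so $\bn$ maps tuples of eigenvalues into $\Z^N$. The block $(\lambda_{a+1},\lambda_a,\lambda_{b+2},\lambda_b)$ gives the value $a-2b-A-2$. Taking $b$ large, block after block, we see that every point of $\Z^N$ is the image of a tuple of distinct eigenvalues. Consider the symmetric polynomial
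\[
\mathcal T(t)=\prod_{i<j}(t_i-t_j)^2\,\Big(\prod_{\sigma\in\mathfrak S_k}D\big(\bn(t_{\sigma(1)},\dots,t_{\sigma(k)})\big)^2-1\Big),
\]
which has degree at most $r-2$ in each variable. Expand it in the products $\pi_{j_1}(t_1)\cdots\pi_{j_k}(t_k)$, replace each product by $Q_{j_1}\cdots Q_{j_k}$, and multiply by a small rational $c_D>0$. This defines $R$, and Lemma \ref{Jacobi} gives
\[
R(Q(y))=c_D\sum_{n_1,\dots,n_k}y_{n_1}^2\cdots y_{n_k}^2\,\mathcal T(\lambda_{n_1},\dots,\lambda_{n_k}).
\]
If distinct eigenvalues $\lambda_{n_1},\dots,\lambda_{n_k}$ represent a zero of $D$, then $y=\sum_iP_{n_i}$ satisfies b).

Distinct eigenvalues smaller than $L$ give $\|\bn\|_\infty<L-1$, so $\mathcal T\ge0$ on all tuples of eigenvalues smaller than $L$. This proves a) when $L=\infty$. Otherwise the truncation $y_L=\sum_{\lambda_n<L}y_nP_n$ satisfies $R(Q(y_L))\ge0$, and for $j\le r-2$,
\[
0\le Q_j(y)-Q_j(y_L)\le L^{-1}\sum_ny_n^2\lambda_n^{j+1}\le C\|y\|^2/L .
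\]
Since $R$ is homogeneous with bounded coefficients, a) follows.
\end{proof}

\section{The spiking problem under optogenetic control}\label{S2}

A control is a measurable function $u$ with values in $[0,u_{max}]$. The ChR2-3-states model is
\begin{equation}\label{three}
\dot o=u(1-o-d)-K_do,\qquad \dot d=K_do-K_rd,\qquad f=o .
\end{equation}
The ChR2-4-states model is, with $c_1=1-o_1-o_2-c_2$,
\begin{equation}\label{four}
\left\{\begin{aligned}
\dot o_1&=\varepsilon_1uc_1-(K_{d1}+e_{12})o_1+e_{21}o_2,\\
\dot o_2&=\varepsilon_2uc_2+e_{12}o_1-(K_{d2}+e_{21})o_2,\\
\dot c_2&=K_{d2}o_2-(\varepsilon_2u+K_r)c_2,
\end{aligned}\right.\qquad f=o_1+\rho o_2 .
\end{equation}
All constants are positive and $\rho<1$. At time $0$ the neuron is at rest and ChR2 is dark-adapted, that is, $(o,d)=0$ or $(o_1,o_2,c_2)=0$. A spike occurs when $V$ reaches $V_s$. A control is bang-bang with $n$ arcs on an interval if this interval splits into $n$ subintervals on each of which $u\equiv0$ or $u\equiv u_{max}$.

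\subsection{Lower bounds for the minimal time problem}

\begin{theorem}\label{main}
Fix $N$, the constants $C_m,g_{ChR2},u_{max}>0$, and one of the models \eqref{three}, \eqref{four}. There exist a finite family of channels, a constant $c>0$, and an algorithm that assigns positive rational conductances $\bar g(D)$ to each $D\in\mathcal P_N$, with the following properties. In the dark, \eqref{neuron} has an exponentially stable resting state with $V=0$, and starting from this state:
\begin{itemize}
\item[i)] if $D$ has no integer zero, then $V(t)<60$ for all controls and all $t\ge0$;
\item[ii)] if $D$ has an integer zero, then some bang-bang control with finitely many arcs brings $V$ to $V_s=90$;
\item[iii)] any control that brings $V$ to $60$ needs a time at least $c\log(1+L(D))$, and if it is bang-bang it has at least $c\,L(D)^{1/3}$ arcs up to that time.
\end{itemize}
\end{theorem}

\begin{corollary}
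For each ChR2 model and each choice of the constants above, there is a finite family of channels with the following properties. Consider the rational vectors $\bar g$ for which $V=0$ is an exponentially stable resting potential. No algorithm decides from $\bar g$ whether a spike is possible. Among the vectors for which it is possible, no computable function of $\bar g$ bounds the minimal time, and none bounds the least number of arcs of a bang-bang control that triggers a spike.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to the sequence $(D_a)$. The first claim follows from i) and ii). By iii), a computable bound on the time or on the number of arcs would give a computable bound on $L(D_a)$ whenever it is finite. A finite search would then decide whether $D_a$ has a zero.
\end{proof}

Theorem \ref{main} is proved in Section \ref{proof}.

\subsection{Reduction of the controlled model}

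The photocycle enters the proof only through the next lemma, proved in Appendix \ref{AppA}. It says that a small and slowly varying conductance can be produced exactly, but not along a bang arc.

\begin{lemma}\label{photo}
For each ChR2 model there is $\eta_0>0$ with the following properties.
\begin{itemize}
\item[a)] Every Lipschitz function $f:\R_+\to[0,\eta_0]$ with $f(0)=0$ and $-\eta_0f\le\dot f\le\eta_0$ is produced by a control.
\item[b)] Inside a bang arc, one cannot have both $0<f\le\eta_0$ and $|\dot f|+|\ddot f|\le\eta_0f$.
\end{itemize}
\end{lemma}

From now on dots refer to the slow time $s=\eta t$, where $\eta>0$ is a small rational number. To return to \eqref{neuron}, one multiplies all gate rates by $\eta$ and all maximal conductances by $C_m\eta$. Put
\[
W=1-\frac V{60},\qquad X=W^2,\qquad g=\frac{g_{ChR2}}{C_m\eta}\,f .
\]
Rest is $W=1$, the spike level is $W=-1/2$, and the light contributes $-gW$ to $\dot W$. The reversal potentials become $W_K=6/5$ and $W_{Na}=-11/12$, so that $X\le3/2$. Trajectories are extended to the past by the resting state.

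Let $b_0(X)=X$ and $b_l(X)=(1+l)X/(X+l)$ for $1\le l\le r$. A \emph{filter} of rate $b$ is the solution, starting at equilibrium, of
\begin{equation}\label{filter}
\dot\xi=a(X)-b(X)\xi,\qquad a\in\Q[X],\quad b=\vartheta+\sum_{l=0}^rn_lb_l,\quad\vartheta\in\Q_{>0},\ n_l\in\N .
\end{equation}
A product of at most four filters is \emph{admissible} if its factors have at most two different rates.

We also need the bistable nonlinearity
\[
\phi(U)=U+\kappa U(1-U)(U+3/4).
\]
Write $\phi(U)=\sum_{i=0}^3\binom3i\phi_i\,m^i(1-m)^{3-i}$ with $m=(W_K-U)/(W_K-W_{Na})$. Note that $\phi_0=\phi(W_K)<W_K$ and $\phi_3=\phi(W_{Na})>W_{Na}$ when $\kappa>0$. We can therefore fix a small rational $\kappa>0$ such that all $\phi_i$ lie in $(W_{Na},W_K)$ and $\phi\ge0$ on $[0,W_K]$.

\begin{lemma}\label{real}
Fix a finite list of admissible products, and let $S$ range over their rational linear combinations with coefficients bounded by a given constant. There is a family of channels with the following property. For every small rational $\varepsilon>0$ and every $S$, one can compute positive rational conductances for which the neuron obeys
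\begin{equation}\label{red}
\dot W=-gW+I,\qquad I=\varepsilon(\phi(U)-W)+\varepsilon^2(S-BW),\qquad\dot U=2(W-U).
\end{equation}
Here $B$ is a polynomial in the gates with bounded coefficients. The state $W=U=1$, with all gates at equilibrium, is an exponentially stable equilibrium in the dark.
\end{lemma}

\begin{proof}
As a function of $W$, a rate $b$ is even, nondecreasing in $|W|$, and equal to $\vartheta$ at $0$. The function $\alpha=\vartheta/2-\vartheta W/4+(b-\vartheta)\mathbf 1_{W<0}$ is $C^1$. On $[W_{Na},W_K]$ both $\alpha$ and $b-\alpha$ are positive, the first with negative derivative and the second with positive derivative. The same holds for a polynomial $\alpha_0\in\Q[W]$ that is $C^1$-close to $\alpha$. Since $W$ decreases with $V$, the pair $(\alpha_0,b-\alpha_0)$ defines an activation gate $m_b$.

Let $\xi_1,\dots,\xi_p$ be filters of rate $b$ and let $\delta>0$ be small and rational. For $\Omega\subset\{1,\dots,p\}$, the variable $m_b+\delta\sum_\Omega\xi_i$ is an activation gate, with opening rate $\alpha_0+\delta\sum_\Omega a_i$. Likewise $1-m_b+\delta\sum_\Omega\xi_i$ is an inactivation gate. For every $t$ we have the polarization identity
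\[
p!\,\delta^p\,\xi_1\cdots\xi_p=\sum_\Omega(-1)^{p-|\Omega|}\Big(t+\delta\sum_{i\in\Omega}\xi_i\Big)^p .
\]
In an admissible product with rates $b$ and $\tilde b$, apply it with $t=m_b$ to the first group of factors and with $t=1-m_{\tilde b}$ to the second. We obtain $S=\sum_jS_jM_j$, where the $M_j$ are fixed monomials $m^ph^q$ with $p+q\le4$ and the $S_j$ are bounded rationals.

Choose bounded positive rationals with $\gamma_jW_K+\gamma_j'W_{Na}=S_j$. Give to $M_j$ a potassium channel of conductance $\varepsilon^2\gamma_j$ and a sodium channel of conductance $\varepsilon^2\gamma_j'$. Their total current is $\varepsilon^2(S-B_0W)$, with $B_0=\sum_j(\gamma_j+\gamma_j')M_j$. Let $B_1\in\Q$ be the value of $S-B_0$ at rest and put $B=B_0+B_1$, so that $I=0$ at rest. It remains to produce the current
\[
\varepsilon\sum_{i=0}^3\binom3i m^i(1-m)^{3-i}\big(\phi_i-(1+\varepsilon B_1)W\big).
\]
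Here $m$ is an activation gate and $1-m$ an inactivation gate. For small $\varepsilon$, the last factor of each term is a positive rational combination of $W_K-W$ and $W_{Na}-W$, so eight more channels suffice.

For $\varepsilon=0$ the Jacobian at rest is triangular, with a simple zero eigenvalue and all others negative. For small $\varepsilon$ the zero eigenvalue becomes $\varepsilon(\phi'(1)-1)+O(\varepsilon^2)<0$.
\end{proof}

The light has no effect at $W=0$, which is also the threshold of the bistable current. Whether this level can be crossed will therefore depend on the sign of $S$.

\section{Construction of the neurons}\label{S3}

Fix a power of two $\nu\ge3k+1$. Consider the monomials in indeterminates $J,Z,q_0,\dots,q_{r-2}$ that contain $J$ at most once and whose degree is one of $1,2,4,\dots,\nu$. List them as $\mu_0=J,\mu_1,\dots,\mu_{n_0}$, and set
\[
\theta=\frac1{300\nu},\qquad\theta_i=\theta\deg\mu_i,\qquad A=2n_0+r+12 .
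\]

\subsection{The test current}

Given a history $X$ up to time $T$, define for $s\le T$
\[
Y_l(s)=\exp\Big(-\int_s^Tb_l(X)\Big),\qquad x=1-Y_0,\qquad w=X-x .
\]
Thus $\dot x=-X(1-x)$, and $w$ measures the deviation of $X$ from a logistic decay. For a polynomial $F\in\Q[X,Y_0,\dots,Y_r]$ put
\[
\langle F\rangle(T)=\int_{-\infty}^TF(X(s),Y(s))\,e^{\theta(s-T)}\,ds .
\]
If $F=a(X)\prod_lY_l^{n_l}$, this is the filter \eqref{filter} with $\vartheta=\theta$. Hence every $\langle F\rangle$ is a sum of filters.

We next recover a function and its derivatives from the $Y_l$, by the usual passage to the Brunovsk\'y form (\cite{Bru}). Let $\bk(x)\in\R^r$ have components $(1+l)/(x+l)^2$. Up to nonzero factors, its Wronskian is the Vandermonde determinant of the numbers $1/(x+l)$, so it does not vanish on $[0,1]$. Taking cofactors and clearing denominators, we find $\bv\in\Q[x]^r$ orthogonal to $\bk,\dots,\bk^{(r-2)}$, with $\bv\cdot\bk^{(r-1)}\ne0$ on $[0,1]$. By differentiation, $\bv^{(j)}\cdot\bk^{(i)}$ is zero for $i+j\le r-2$ and nowhere zero for $i+j=r-1$. In particular $\bv,\dots,\bv^{(r-1)}$ is a basis at every point. For a continuous function $w(x)$ define
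\begin{equation}\label{yw}
\bz(x)=\int_0^x\frac{\bk(x')\,w(x')}{1-x'}\,dx',\qquad y=\bv\cdot\bz,\qquad\text{so that}\quad y^{(j)}=\bv^{(j)}\cdot\bz\quad(j<r).
\end{equation}
Conversely, given $y\in C_c^\infty(0,1)$, the last relations define $\bz$ and force $\bz'$ to be parallel to $\bk$. So $y$ comes from a function
\begin{equation}\label{wy}
w=\sum_{j\le r}\beta_j\,y^{(j)}\in C_c^\infty(0,1),\qquad\text{with }\beta_j\in C^\infty[0,1]\text{ and }\beta_r(0)\ne0 .
\end{equation}

We now give values to the indeterminates:
\[
\tilde z_l=\frac{(x+l)Y_l}{l(1-x)}-1,\qquad J=\langle X^2\rangle,\qquad Z=\langle w^2\rangle,\qquad
q_j=\big\langle X(1-x)\,\hat x^{A+j}\,(\bv^{(j)}(x)\cdot\tilde\bz)^2\big\rangle .
\]
The integrands are polynomials, because $\hat x^A$ cancels the denominators. With $R$ from Lemma \ref{Dioph} and an integer $M$, let
\[
\Phi=Z^{\nu-3k-1}\big(J\,R(q)^3+MZ^{3k+1}\big).
\]

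\begin{proposition}\label{sound}
One can choose $M$, independently of $D$, so that the following holds. Let $X:(-\infty,T]\to(0,3/2]$ be continuous and equal to $1$ near $-\infty$. If $\Phi(T)<0$, then
\[
Z<J/L^3\qquad\text{and}\qquad e^{\theta(s_0-T)}\ge cJ,
\]
where $s_0$ is defined by $x(s_0)=1/2$. In particular $L<\infty$.
\end{proposition}

\begin{proof}
Since $\Phi$ is homogeneous, we may replace the weight $e^{\theta(s-T)}$ by $G=e^{\theta(s-T)}/J$ and assume $J=1$. Then $(\int x^2G\,ds)^{1/2}$ differs from $1$ by at most $\sqrt Z$, and $|q_j|\le C\int x^2G\,ds\le C(1+Z)$. So for any fixed $Z_0>0$, a large $M$ gives $\Phi\ge0$ whenever $Z\ge Z_0$. We assume from now on that $Z<Z_0$, with $Z_0$ small. The map $s\mapsto x$ is a decreasing bijection onto $[0,1)$, and we use either variable.

\emph{The weight.} Put $H=G\,(x/(1-x))^\theta$ and $H_0=H(s_0)=G(s_0)$. For $s\ge s_0$,
\[
\frac d{ds}(x^2G)=(\theta-2(1-x))x^2G-2(1-x)xwG\le-\tfrac12x^2G+2x|w|G .
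\]
As $x(T)=0$, this gives $\int_{s_0}^Tx^2G\le H_0/2+8\sqrt Z$. Moreover $\int_{-\infty}^{s_0}x^2G$ lies between $H_0/(4\theta)$ and $H_0/\theta$. Hence $c\le H_0\le C$, which contains the second assertion.

Next, $\dot H=-\theta Hw/x$, so $|\dot H|\le\hat x^{-2}x|w|G$. Since $\hat x$ decreases as one moves away from $s_0$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{H}
|H-H_0|\le2\sqrt Z\,\hat x^{-2}.
\end{equation}

\emph{The deviation.} Let $\mathcal N(x)=\int_0^xw^2dx'$. As $G$ increases with $s$, we have $\mathcal N\le CZ/G\le CZ/(H\hat x)$. Where the right side of \eqref{H} is at most $H_0/2$, this gives $\mathcal N\le CZ/\hat x$. Elsewhere $Z\hat x^{-4}\ge c$, while $\mathcal N$ is bounded. In both cases $\mathcal N\le CZ\hat x^{-4}$.

Changing variables in the definition of $Y_l$ gives the exact formula
\begin{equation}\label{zeta}
\zeta_l:=\log(1+\tilde z_l)=\int_0^x\frac{(1+l)\,w}{(X+l)(x'+l)(1-x')}\,dx' .
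\end{equation}
Comparing with \eqref{yw}, we get $|\zeta_l|+|z_l|\le C\sqrt{\mathcal N}/\hat x$ and $|\zeta_l-z_l|\le C\mathcal N/\hat x$. Also $e^{\zeta_l}\le2/\hat x$, because $Y_l\le1$. Therefore
\[
|\bz|\le C\sqrt Z\,\hat x^{-3},\qquad|\tilde\bz|\le C\sqrt Z\,\hat x^{-4},\qquad|\tilde\bz-\bz|\le CZ\hat x^{-7}.
\]

\emph{Conclusion.} The function $y$ of \eqref{yw} belongs to $\mathcal Y$, with $\|y\|^2\le CZ$. Since
\[
q_j=\int_0^1\omega_jH\,(\bv^{(j)}\cdot\tilde\bz)^2dx\qquad\text{and}\qquad\omega_j\le\hat x^{11},
\]
the last estimates and \eqref{H} give $|q_j-H_0Q_j(y)|\le CZ^{3/2}$. By Lemma \ref{Dioph}, $R(q)\ge-CZ^k(L^{-1}+\sqrt Z)$. Hence $R(q)^3\ge-C_1Z^{3k}(L^{-3}+Z)$ for a constant $C_1$. If $M\ge2C_1$, then $\Phi<0$ forces $Z<L^{-3}$.
\end{proof}

The degree of $\Phi$ is too high for Lemma \ref{real}. We lower it with auxiliary filters, in which the light will have to store the values of the monomials $\mu_i$. Put $\xi_0=J$ and, for $1\le i\le n_0$,
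\[
\dot\xi_i=a_i(X)-\theta_i\xi_i,\qquad a_i(X)=(\theta_i-i)X^i+iX^{i+1}.
\]
If $\deg\mu_i=1$, let $\Delta_i=\xi_i-\mu_i$. Otherwise choose a factorization $\mu_i=\mu_{i'}\mu_{i''}$ into factors of equal degree, and let $\Delta_i=\xi_i-\xi_{i'}\xi_{i''}$. Write $\Phi=\sum_i\Phi_i\mu_i$, where only monomials of degree $\nu$ occur, and define
\begin{equation}\label{S}
\xi_*=\sum_i\Phi_i\xi_i,\qquad S=\xi_*^3+M'\sum_i\Delta_i^2 .
\end{equation}
All filters are bounded, so induction on the degree gives $|\xi_*-\Phi|\le C|\Delta|$. If $\Phi\ge0$, then $\xi_*^3\ge-C|\Delta|^3\ge-C|\Delta|^2$. We can thus fix an integer $M'$, independent of $D$, such that
\begin{equation}\label{sign}
S<0\quad\Longrightarrow\quad\Phi<0 .
\end{equation}
The filters $\xi_{i'}$ and $\xi_{i''}$ have the same rate, and so do all the filters in $\xi_*$. Hence $S$ is a combination, with bounded computable coefficients, of a fixed list of admissible products. The neuron of Theorem \ref{main} is the one that Lemma \ref{real} attaches to $S$.

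\subsection{Voltage histories that pass the test}

\begin{proposition}\label{complete}
Suppose that $L<\infty$. There are arbitrarily small numbers $\sigma>0$, each with a smooth nonincreasing history $X:\R\to(0,1]$ equal to $1$ near $-\infty$, such that, with $g_0=-\dot X/(2X)$:
\begin{itemize}
\item[a)] $c(1-X)\le g_0\le1$ and $-Cg_0\le\dot g_0\le C$ on $\R$;
\item[b)] $g_0\ge1/5$ and $ce^{-s}\le X\le Ce^{-s}$ for $s\ge0$;
\item[c)] $S(s)+\sigma e^{-s/100}$ and its derivative are $O(e^{-s})$ for $s\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
In the first three steps the implied constants may depend on $D$.

\emph{Linearization.} A small function $w\in C_c^\infty(0,1)$ defines a history by
\[
X=x+w(x),\qquad\dot x=-X(1-x),\qquad x=(1+e^s)^{-1}\ \text{ for large }s .
\]
This agrees with the previous notation for $T=\infty$. Let $J^\infty,Z^\infty,q_j^\infty$ be the corresponding integrals over $\R$ with weight $e^{\theta s}$, and let $\xi_i^\infty=\int_\R a_i(X)e^{\theta_is}ds$. Let $\mu_i^\infty$ and $\Phi^\infty$ be the values of $\mu_i$ and $\Phi$ at $(J^\infty,Z^\infty,q^\infty)$.

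Suppose that $w=O(a)$ has support in a fixed compact set, with $a$ small. Then $s=\log\frac{1-x}x+O(a)$, and $\tilde\bz=\bz+O(a^2)$ by \eqref{zeta}. With $y$ given by \eqref{yw} and a constant $J_0>0$, we get
\begin{equation}\label{exp}
J^\infty=J_0+O(a),\quad Z^\infty=O(a^2),\quad q_j^\infty=Q_j(y)+O(a^3),\quad\xi_i^\infty=\ell_i(w)+O(a^2),
\end{equation}
where, for $1\le i\le n_0$,
\[
\ell_i(w)=i\int_0^1(\theta_i-i+1+ix)\,x^{i-2-\theta_i}(1-x)^{\theta_i-1}\,w\,dx .
\]
To check the last expansion, subtract $\frac d{ds}(x^ie^{\theta_is})$, whose integral is zero, from the integrand of $\xi_i^\infty$. The remaining factor $a_i(X)-\theta_ix^i+ix^{i-1}(1-x)X$ vanishes at $X=x$, and its derivative in $X$ there is $ix^{i-1}(\theta_i-i+1+ix)$.

\emph{Choice of the deviation.} Through \eqref{wy}, regard the $\ell_i$ as linear forms in $y\in C_c^\infty(0,1)$. We claim that no nontrivial combination of them is continuous for $\|\cdot\|$. The exponents $i-2-\theta_i$ are distinct, so near $0$ the kernel of such a combination is equivalent to a nonzero multiple of $x^p$, with $p\notin\Z$ and $p+1<n_0$. Take $y=\chi(x/\delta)$, where $\chi\ge0$ is a bump function supported in $(1,2)$. Since $p\notin\Z$, integration by parts shows that $\int t^p\chi^{(r)}(t)\,dt\ne0$. So the combination has exact order $\delta^{p+1-r}$ as $\delta\to0$, whereas $\|y\|^2=O(\delta^{A-r})$. The claim follows from the choice of $A$.

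Thus the $\ell_i$ are independent and, by the Hahn-Banach theorem, their common kernel is dense in $C_c^\infty(0,1)$ for $\|\cdot\|$. Cutting off a polynomial at distance $\delta$ from the endpoints changes it by $O(\delta^{(A-r)/2})$ in this norm. By Lemma \ref{Dioph}\,b), there is therefore $y_0\in C_c^\infty(0,1)$, with associated function $w_0$, such that
\[
R(Q(y_0))<0,\qquad\ell_i(w_0)=0\quad(1\le i\le n_0).
\]
Choose also $w_1,\dots,w_{n_0}\in C_c^\infty(0,1)$ dual to the $\ell_i$.

\emph{Setting the auxiliary filters.} Take $w=aw_0+\sum_it_iw_i$ with $|t|\le a$. To make the history start from rest, fix a smooth function $\psi$ that vanishes on $(-\infty,1]$, is convex near $1$, has $\psi'>0$ on $(1,\infty)$, and satisfies $\psi(\tau)=\tau$ for $\tau\ge2$. On $1-x\le2\delta$, replace $X=x$ by
\[
X=1-\delta\psi(\tau),\qquad\tau=(1-x)/\delta .
\]
This changes the history only for $s\le\log\delta+O(1)$. We take $\delta$ so small that the quantities in \eqref{exp} change by at most $a^3$.

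For $i\ge1$ the monomial $\mu_i$ contains $Z$ or some $q_j$, so $\mu_i^\infty=O(a^2)$. Also $\xi_i^\infty=t_i+O(a^2)$. The continuous map $t\mapsto(t_i-\xi_i^\infty+\mu_i^\infty)_i$ is therefore $O(a^2)$ on the ball $|t|\le a$. By Brouwer's theorem it has a fixed point, and this point is $O(a^2)$. There $\xi_i^\infty=\mu_i^\infty$ for all $i$, and $q^\infty=a^2Q(y_0)+O(a^3)$. Hence
\[
J^\infty R(q^\infty)^3+M(Z^\infty)^{3k+1}=a^{6k}\big(J_0R(Q(y_0))^3+O(a)\big)<0 .
\]
As $Z^\infty>0$, the number $\sigma=-(\Phi^\infty)^3$ is positive. It tends to $0$ with $a$.

\emph{Uniform estimates.} With primes denoting derivatives in $x$,
\[
g_0=\tfrac12(1-x)X',\qquad\dot g_0=\tfrac12X(1-x)\big(X'-(1-x)X''\big).
\]
As $a\to0$, the function $w$ tends to $0$ in $C^2$ with fixed compact support. So for $a$ small, depending on $D$, properties a) and b) hold on $1-x\ge2\delta$ with absolute constants. On $1-x\le2\delta$ we have $g_0=\delta\tau\psi'(\tau)/2$ and $\dot g_0=X\delta\tau(\psi'(\tau)+\tau\psi''(\tau))/2$. There a) follows from the inequalities $\psi\le C\psi'$ and $\psi''\ge-C\psi'$ on $[1,2]$.

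Let $\xi$ be one of $J,Z,q_j,\xi_i$, and let $\vartheta$ be the exponent $\theta$ or $\theta_i$ of its weight. Its integrand vanishes at $X=0$, $Y=(1,\dots,1)$. By b), replacing $T\ge0$ by $\infty$ changes each $Y_l$ by $O(e^{-T})$. Together with \eqref{filter}, this gives
\[
\xi(T)=e^{-\vartheta T}\xi^\infty+O(e^{-T}),\qquad\dot\xi(T)=-\vartheta\xi(T)+O(e^{-T}),
\]
with constants independent of $D$. Since $\xi_i^\infty=\mu_i^\infty$, the leading terms cancel in every $\Delta_i$ and $\dot\Delta_i$. The leading term of $\xi_*$ is $\Phi^\infty e^{-T/300}$. This proves c).
\end{proof}

\subsection{From the sign of the test to the spike}\label{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The family, the algorithm and the stable resting state are given by Lemma \ref{real}, applied to \eqref{S}. We choose $\varepsilon$ small and then $\eta$ small, both independently of $D$.

\medskip\noindent\textbf{Absence of spikes.}
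Suppose that $W$ reaches $0$, for the first time at $s_*$. Until then $U>0$, so $\phi(U)\ge0$. If $S\ge0$ on $[0,s_*)$, then $\dot W\ge-(g+C)W$ with $g$ bounded, which contradicts $W(s_*)=0$. So $S(T)<0$ for some $T\in[0,s_*)$. By \eqref{sign}, Proposition \ref{sound} applies at time $T$ and gives $L<\infty$. This proves i).

\medskip\noindent\textbf{Time and number of arcs.}
We keep the same $T$. On $[-1,0]$ we have $X=1$ and $w=Y_0\ge e^{-1-3T/2}$, so $Z\ge e^{-3-4T}$. Since $J\le C$, Proposition \ref{sound} gives $T\ge\frac34\log L-C$. Once $\eta$ is fixed, $\dot W$ is bounded, so $s_*$ is also bounded away from zero. These two bounds give the first part of iii).

Suppose now that the control is bang-bang with $n\le L^{1/3}$ arcs, and extend it by $0$ to the past. Since $|\dot x|\le3/2$, the interval $[s_0,s_0+1/6]$ lies before $T$ and $x\in[1/4,1/2]$ on it. By Proposition \ref{sound}, the integral of $w^2$ over this interval is $O(L^{-3})$. For $c_0\le1/12$, it contains a subinterval of length $\tau=c_0/n$ on which $u$ is constant.

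On this subinterval the state and $x$ solve a smooth system in a compact set, so the fourth time derivative of $w$ has a bound that depends on $\eta$ but not on $D$. Taylor's formula and the equivalence of norms on cubic polynomials give
\[
\max_{j\le3}\Big|\frac{d^jw}{ds^j}\Big|\le C_\eta\big(\tau^{-7/2}L^{-3/2}+\tau\big)\le C_\eta\big(c_0^{-7/2}L^{-1/3}+c_0\big).
\]
For $c_0$ small and $L$ larger than some $L_0$, this is at most $1/100$. Then $X\ge1/5$ and
\[
-\frac{\dot W}W=\frac{1-x}2-\frac{\dot w}{2X}\ge\frac15 ,
\]
and the first three derivatives of $W$ are bounded by an absolute constant. From $g=(I-\dot W)/W$ we get $g\ge1/10$ and $g+|\dot g|+|\ddot g|\le C$, with $C$ independent of $\eta$. In the original time this means $0<f\le C\eta$ and $|df/dt|+|d^2f/dt^2|\le C\eta f$. For small $\eta$ this contradicts Lemma \ref{photo}\,b). So $n>L^{1/3}$ when $L>L_0$, and iii) follows after decreasing $c$.

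\medskip\noindent\textbf{Following a history.}
Suppose that $L<\infty$, and take $\sigma$ and $X$ from Proposition \ref{complete}. The potential follows $W=\sqrt X$ as long as the light provides
\[
g=g_0+I/W,
\]
where $I$ is computed along this history.

For $s\le0$, $W$ is bounded below. Since $X$ is monotone, each gate differs from its resting value by $O(1-X)$ and has derivative $O(1-X)$. By a), $|I|+|\dot I|\le C\varepsilon g_0$. Thus $g\ge g_0/2$ and $\dot g\ge-Cg$.

For $s\ge0$, $W$ is of order $e^{-s/2}$, and hence $U=O(W)$. Let $s_1$ be the first time $s\ge0$ at which $\varepsilon^2\sigma e^{-s/100}=W/8$. It exists for small $\sigma$, and $W_1:=W(s_1)$ tends to $0$ with $\sigma$. On $[0,s_1]$, property c) gives
\[
I/W=-\varepsilon^2\sigma e^{-s/100}/W+O(\varepsilon),\qquad\dot I=O(W).
\]
So $g\ge1/5-1/8-O(\varepsilon)\ge1/20$ and $\dot g=O(1)$ on this interval, and $g(s_1)\le1$.

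After $s_1$ we leave the history and put $g(s)=g(s_1)e^{s_1-s}$. Then $\Gamma(s):=\int_{s_1}^sg$ lies in $[0,1]$. The whole function $g$ vanishes near $-\infty$ and satisfies $0\le g\le C$ and $-Cg\le\dot g\le C$. For small $\eta$, after a shift of time, Lemma \ref{photo}\,a) gives a control that produces it.

\medskip\noindent\textbf{Crossing the threshold.}
From now on $W$ denotes the actual potential, and $W_*(s)=\max_{[s_1,s]}|W|$. Filters are Lipschitz functions of the history $X$ in the uniform norm. Up to time $s$, the actual and the planned histories differ by at most $W_*(s)^2$. Hence c) gives, for all $s\ge s_1$,
\begin{equation}\label{after}
\dot W=-gW+\varepsilon(\phi(U)-W)-\tfrac18W_1e^{-(s-s_1)/100}+O\big(\varepsilon^2(|W|+W_*^2)\big).
\end{equation}
On an interval of fixed length, Gronwall's lemma shows that $W,U=O(W_1)$ and that $(W,U)/W_1$ is within $O(\varepsilon)$ of the solution of
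\[
\dot{\widetilde W}=-g\widetilde W-\tfrac18e^{-(s-s_1)/100},\qquad\dot{\widetilde U}=2(\widetilde W-\widetilde U),
\]
with $\widetilde W(s_1)=1$ and $\widetilde U(s_1)=U(s_1)/W_1=O(1)$. Since $\int_0^{20}e^{-\tau/100}d\tau>18$, we have $\widetilde W\le e^{-1}(1-18/8)<-1/3$ for $s\ge s_1+20$. So $\widetilde W,\widetilde U\le-1/4$ at a time $s_2$, with $s_2-s_1$ independent of $D$, $\sigma$ and $\varepsilon$. For small $\varepsilon$ we conclude that
\[
W(s_2)\le-W_1/5,\qquad U(s_2)\le-W_1/5,\qquad W_*(s_2)+|U(s_2)|\le CW_1 .
\]

\medskip\noindent\textbf{The upstroke.}
Let $\Psi=-W-\frac\varepsilon2(1+\kappa/24)U$. For small $\sigma$ we have $W_*(s_2)^2\le\Psi(s_2)$. Consider the maximal interval starting at $s_2$ on which
\[
-2/3<W<0,\qquad W_*^2<3\Psi .
\]
On it, $U$ also stays in $(-2/3,0)$, so $-\phi(U)\ge(1+\kappa/12)|U|$. Moreover $|W|\le\Psi\le|W|+|U|$. By \eqref{after}, for small $\varepsilon$,
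\[
\dot\Psi\ge-g|W|+\frac{\varepsilon\kappa}{24}(|W|+|U|)-C\varepsilon^2\Psi\ge\Big(\frac{\varepsilon\kappa}{48}-g\Big)\Psi .
\]
So $e^\Gamma\Psi$ increases exponentially, and the interval is bounded. It also follows that $\Psi(s')\le e\Psi(s)$ for $s_2\le s'\le s$. Therefore $W_*^2\le e\Psi$, and the condition $W_*^2<3\Psi$ does not fail at the endpoint. Nor can $W$ return to $0$. Indeed, we would then have $U<0$, and \eqref{after} would give $\dot W\le-\varepsilon|U|+C\varepsilon^2|U|<0$. Hence $W$ reaches $-2/3$, that is, $V=100$.

Finally, bang-bang controls with finitely many arcs are weak-$*$ dense among controls. The system is affine in $u$, so weak-$*$ convergence of controls implies uniform convergence of trajectories on bounded intervals. Some such control therefore brings $V$ to $90$. This proves ii).
\end{proof}

\subsection{Conclusions on the scope of the result}

Effective criteria for spiking, and effective bounds on the minimal time or on the number of switchings, require more than the Hodgkin-Huxley form of the equations and the stability of the resting state. The choice between the two ChR2 models makes no difference to this conclusion. Theorem \ref{main} also shows that the supremum of the attainable potentials cannot be computed to within $10$\,mV. In particular, a numerical method that finds no spike up to a horizon computed from the data cannot, in general, conclude that there is none.

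Our neurons have a very large number of channels, and we have not tried to reduce it. Their threshold is placed exactly at $V_{ChR2}$, and we do not claim that property i) survives a perturbation of the conductances. We do not know whether spiking is decidable for the four-dimensional Hodgkin-Huxley model with variable conductances.

\appendix
\section{Slow conductances in the ChR2 models}\label{AppA}

We prove Lemma \ref{photo}. Here dots refer to the original time, and constants depend only on the ChR2 model and on $u_{max}$.

\subsection{The 3-states model}

For a), put $o=f$ and solve the equation for $d$. Then $0\le d\le K_d\eta_0/K_r$, and $u=(\dot f+K_df)/(1-f-d)$ lies in $[0,u_{max}]$ for small $\eta_0$.

For b), if $u=0$ then $\dot f=-K_df$, which is excluded. If $u=u_{max}$, the first equation gives $1-o-d=O(\eta_0)$, hence $d=1-O(\eta_0)$. Then $\ddot f=u_{max}K_r+O(\eta_0)$, which is also excluded.

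\subsection{The 4-states model}

Let $\chi=e_{12}o_1-e_{21}o_2$ and $\bar e=\rho e_{12}+e_{21}$, so that $\bar e\,o_1=e_{21}f+\rho\chi$ and $\bar e\,o_2=e_{12}f-\chi$. For a), put $o_1=f-\rho o_2$ and use the feedback
\begin{equation}\label{fb}
u=\frac{\dot f+K_{d1}o_1+\rho K_{d2}o_2+(1-\rho)\chi}{\varepsilon_1c_1+\rho\varepsilon_2c_2}.
\end{equation}
The first equation of \eqref{four} then follows from the other two, which read
\[
\dot o_2=e_{12}f-(\bar e+K_{d2})o_2+\varepsilon_2uc_2,\qquad\dot c_2=K_{d2}o_2-K_rc_2-\varepsilon_2uc_2 .
\]
The linear part is stable, the forcing is $O(\eta_0)$, and $uc_2=O((\eta_0+|o_2|)|c_2|)$. So the solution is global and $o_2,c_2,u=O(\eta_0)$. It remains to show that $u\ge0$. We have
\[
\dot\chi=u(e_{12}\varepsilon_1c_1-e_{21}\varepsilon_2c_2)-K_{d1}e_{12}o_1+K_{d2}e_{21}o_2-(e_{12}+e_{21})\chi .
\]
The first term is $e_{12}(1+O(\eta_0))$ times the numerator of \eqref{fb}. Using $\dot f\ge-\eta_0f$, we get
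\[
\dot\chi\ge(K_{d2}e_{12}-C\eta_0)f-C|\chi|\ge-C|\chi| .
\]
Hence $\chi\ge0$ and $o_1\ge e_{21}f/\bar e$. By \eqref{fb}, the negative parts satisfy $u^-\le Co_2^-$. The equations for $o_2$ and $c_2$ then give $\frac d{dt}(o_2^-+c_2^-)\le C(o_2^-+c_2^-)$. Thus $o_2\ge0$ and $u\ge0$.

For b), if $u=0$ then $(o_1,o_2)$ solves a stable planar linear system. So $\ddot f+k_1\dot f+k_0f=0$ with fixed $k_0,k_1>0$, which is excluded. If $u=u_{max}$, we use $c_1+c_2=1-O(\eta_0)$ to get $\dot f\ge u_{max}\min(\varepsilon_1,\rho\varepsilon_2)-O(\eta_0)$, which is excluded as well. \qed

\section{Constants of the construction}

The integer $N$ determines $k,r,\nu,n_0,\theta,A$, and then $M$ and $M'$. These fix the filters and the channels in the slow time. The number $\varepsilon$ is chosen next. The time scale $\eta$ is chosen last, and it is the only one of these constants that depends on the ChR2 model. All of them are finitely many rational data, which are built into the algorithm. The polynomial $D$ enters the neuron only through the coefficients $\Phi_i$ in \eqref{S}. A zero of $D$ is used only to construct the control.

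\end{document}
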